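\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Nonparametric inference for driftless L\'evy subordinators:\\ which observation times suffice?}
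\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A driftless subordinator is observed at deterministic times with arbitrary gaps $\Delta_1,\Delta_2,\ldots$. We determine exactly when its L\'evy measure can be estimated consistently in the weak topology. The answer depends on the tail class and on the series $F(s)=\sum_i(1\wedge\Delta_i)e^{-s\Delta_i}$. For the class of finite variance subordinators, the necessary and sufficient condition is $\int_0^1\log^+F(u^2)\,\dd u=\infty$. Thus the gaps $(\log i)^3(\log\log i)^\kappa$ suffice if and only if $\kappa\le2$. We also find the criteria for light tails, power tails and unrestricted tails. For gaps of length at least one, we obtain the minimax rate up to constants, over classes defined by a tail exponent and an activity index below one. On the Bayesian side, we consider processes with light or power tails whose activity lies between that of a Gamma process and that of a stable subordinator. For these, there exist priors on Gamma-type L\'evy densities that attain the criteria and the rates. If the gaps are equal and at least one, and the tail exponent exceeds one, a single explicit prior attains the minimax rate whenever that rate tends to zero, without knowledge of either index.
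\end{abstract}

\section{Introduction}

In this paper we ask at which times one must observe a subordinator in order to learn its L\'evy measure. The question arises from the work of Belomestny, Gugushvili, Schauer and Spreij \cite{BGSS} on Bayesian inference for \emph{$\theta$-subordinators}, which have L\'evy density
\begin{equation}\label{theta}
v(x)=\frac{\beta}{x}e^{-\alpha x-\theta(x)},\qquad x>0.
\end{equation}
Their method accepts any observation times. Their consistency theorem requires equal and fixed gaps, a known $\beta$, and a H\"older function $\theta$ with known compact support. In their insurance application they lengthen the gaps on purpose, adding up losses until no increment is zero. They also propose the larger family of \emph{$(a,b,\theta)$-subordinators}, with L\'evy density $bx^{-1-a}e^{-\theta(x)}$, where $0\le a<1$ and $\theta\ge0$ is non-decreasing. They note that an unknown $\beta$ or $a$ is an obstacle for Bayesian arguments, because the path laws become mutually singular.

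We give necessary and sufficient conditions on the observation times for consistent estimation of a driftless subordinator in the weak topology, with no assumption on the small jumps (Theorem~\ref{thm:crit}). For non-decreasing gaps they take the following form.
\begin{itemize}
\item For tails that integrate $e^{c\sqrt x}$ for some $c>0$, the condition is $\liminf\log\Delta_i/\log i=0$.
\item For finite variance, the condition is the divergence of a logarithmic integral, and the boundary lies at gaps of about $(\log i)^3$. The condition is unchanged if the tails are known to integrate $e^{x^\zeta}$ for a given $\zeta\in(0,1/2)$. The boundary therefore jumps at $\zeta=1/2$.
\item For unrestricted tails, the condition is $\liminf\Delta_i/\log i<\infty$.
\end{itemize}
When a condition fails, the class contains two $\theta$-subordinators, with the same $\alpha$ and $\beta$, whose entire sequences of observations have equivalent laws. Monotonicity of the paths matters: L\'evy processes with jumps of both signs and all moments finite can already be confounded at gaps $\log i$.

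The logarithmic integral also governs the accuracy of estimation. For any finite design with gaps at least one, Theorem~\ref{thm:rate} gives the minimax risk up to constants, in a metric for weak convergence, over classes with a given tail exponent and an activity index below one.

Our Bayesian results concern true L\'evy measures whose small jumps lie between those of a Gamma process and those of a stable subordinator. This covers unknown $\beta$ and unknown $a$. For light or power tails, Theorem~\ref{thm:bayes} shows that priors on densities \eqref{theta} with piecewise constant $\theta$ reach both the criteria and the rates. These priors depend on the design and come from a fixed point argument. Theorem~\ref{thm:explicit} treats one explicit prior. For equal gaps of length at least one and a tail exponent above one, it attains the minimax rate adaptively whenever that rate tends to zero.

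\subsection{Literature overview}

Neumann and Rei\ss\ \cite{NR} established consistency and minimax rates for L\'evy triplets at a fixed sampling step; see \cite{KR,Coca} for results that cover several sampling frequencies. The closest work on irregular times is that of Kappus \cite{Kappus}. She obtains rates for the L\'evy density when the gaps are bounded above, and shows that they are optimal for polynomially decaying characteristic functions.

Growing gaps were studied in a parametric model by Duval and Hoffmann \cite{DH}. For compound Poisson processes with $n$ equal gaps $\Delta$, Duval \cite{Duval} proved that consistent nonparametric estimation is impossible when $\Delta$ grows polynomially. The necessity part of Theorem~\ref{thm:crit}(i) adapts her idea of matching moments. Duval and Kappus \cite{DK} estimate the jump density consistently in regimes with $\Delta<\frac14\log(n\Delta)$. Our boundaries, which concern positive jumps and a weaker loss, lie in the range between these two results.

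Posterior contraction for compound Poisson processes was proved in \cite{GMS,NS}, and \cite{NS} also contains a Bernstein--von Mises theorem. For infinite activity, the closest result that we know is the consistency theorem of \cite{BGSS}.

Several of our tools are classical. Logarithmic integrals as criteria for uniqueness go back to Szeg\H{o}, Carleman and Krein; see \cite{Koosis}. Lemma~\ref{lem:h}(i) uses Ingham's infinite convolution \cite{Ingham}. A similar use of analytic continuation produces cube root exponents in trace reconstruction and population recovery \cite{NP,PSW}. We pass from moments to a weak distance by Jackson's theorem, as in \cite{KV}. The proof of Theorem~\ref{thm:explicit} combines tests built from estimators \cite{GN} with Barron's bound for mixtures \cite{Barron}.

\subsection{Structure of the paper}

Section~\ref{sec:problem} introduces the model, the prior and the confidence sets on which all upper bounds rest. Section~\ref{sec:main} contains the criteria and the minimax rates, and Section~\ref{sec:bayes} the Bayesian results. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:out}. The technical lemmas are proved in Appendices~\ref{app:upper}--\ref{app:kl}.

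\section{Statistical problem and approach}\label{sec:problem}

\subsection{Statistical problem}

Let $\cS$ be the set of measures $\nu$ on $(0,\infty)$ with $\|\nu\|=\int(1\wedge x)\,\nu(\dd x)<\infty$. The driftless subordinator $X$ with L\'evy measure $\nu$ satisfies
\[
\ee e^{-zX_t}=e^{-t\psi_\nu(z)},\qquad \psi_\nu(z)=\int(1-e^{-zx})\,\nu(\dd x),\qquad \Re z\ge0.
\]
We write $\QQ_\nu^t$ for the law of $X_t$. The process is observed at deterministic times $0=t_0<t_1<\cdots$. Put $\Delta_i=t_i-t_{i-1}$ and $Z_i=X_{t_i}-X_{t_{i-1}}$, and let $\pp_\nu^n$ be the law of $\cZ_n=(Z_1,\ldots,Z_n)$. The design enters through
\[
F_n(s)=\sum_{i=1}^n(1\wedge\Delta_i)e^{-s\Delta_i},\qquad F(s)=\lim_{n\to\infty}F_n(s)\in(0,\infty].
\]

Our loss function is
\[
d(\nu,\tilde\nu)=\sup_f\Big|\int f(e^{-x})(1-e^{-x})\,(\nu-\tilde\nu)(\dd x)\Big|\le\|\nu\|+\|\tilde\nu\|,
\]
where $f$ ranges over the $1$-Lipschitz maps from $[0,1]$ to $[-1,1]$. This is a bounded Lipschitz distance between finite measures on $[0,1]$, so it is separable. Moreover, $d(\nu_k,\nu)\to0$ if and only if $\QQ^1_{\nu_k}\to\QQ^1_\nu$ weakly. Indeed, both are equivalent to $\psi_{\nu_k}(j)\to\psi_\nu(j)$ for all integers $j\ge1$; for $d$, use \eqref{jackson} and the test functions $f(y)=y^j$. An estimator $\hat\nu_n=\hat\nu_n(\cZ_n)$ is \emph{consistent at $\nu$} if $d(\hat\nu_n,\nu)\to0$ in $\pp^n_\nu$-probability.

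\subsection{Classes of L\'evy measures}

The light-tailed classes are
\[
\cE(B)=\Big\{\nu:\int xe^{\sqrt x/B}\,\nu(\dd x)\le B\Big\},\qquad \cE=\bigcup_{B>0}\cE(B).
\]
For $0<a\le1$ and $0<p\le2$, let $g(u)=u^p$ on $[0,1]$ and $g(u)=u^a$ on $[1,\infty)$. Define
\[
\cC(a,p,B)=\Big\{\nu:\|\nu\|\le B,\ \int(1\wedge u^2x^2)\,\nu(\dd x)\le Bg(u)\text{ for all }u>0\Big\},
\]
and $\cT_p=\bigcup_{B>0}\cC(1,p,B)$. The index $a$ bounds the activity of the small jumps, and $a=1$ is no restriction. The class $\cT_2$ consists of all $\nu\in\cS$ with finite variance. For $p<2$, the class $\cT_p$ consists of all $\nu\in\cS$ with $\nu(x,\infty)=O(x^{-p})$ as $x\to\infty$.

We shall use that $g(u/K)\le K^{-(a\wedge p)}g(u)$ for $K\ge1$. Every $\nu\in\cS$ satisfies
\begin{equation}\label{basic1}
\|\nu\|/2\le\psi_\nu(1)\le\|\nu\|,\qquad|\psi_\nu(z)|\le2\|\nu\|\,|1+z|.
\end{equation}
Throughout, $q=p/4$. Every $\nu\in\cC(a,p,B)$ satisfies
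\begin{equation}\label{basic2}
\Re\psi_\nu(\ii u)\le2Bg(|u|),\qquad\psi_\nu(r)\le2Br^q\quad(0<r\le1).
\end{equation}
For the last bound, split $\int(1\wedge rx)\,\nu(\dd x)$ at $x=r^{-1/2}$.

For $0<\eps<1$, let $\cR(\eps)$ be the set of $\nu\in\cS$ such that
\[
\nu(\dd x)\ge\eps x^{-1}\dd x\ \text{ on }(0,\eps),\qquad\nu(x,\infty)\le\eps^{-1}x^{\eps-1}\ \text{ for }0<x\le1.
\]
We call $\nu$ \emph{regular} if it belongs to some $\cR(\eps)$. All $\theta$-subordinators with $\theta$ bounded near zero are regular, and so are all $(a,b,\theta)$-subordinators with $b>0$. Regularity is needed only in Section~\ref{sec:bayes}.

\subsection{Prior}\label{sec:prior}

For an integer $N\ge1$, let $E_k=[k/N,(k+1)/N)$. A \emph{step density} is a L\'evy density \eqref{theta} with $\alpha,\beta>0$ and
\[
\theta=\sum_{k=1}^{N^2}\rho_k\one_{E_k}.
\]
These are the densities used in \cite{BGSS}, with all slopes equal to zero. We identify a L\'evy density with its measure. Under a step density the law of an increment is equivalent to Lebesgue measure on $(0,\infty)$, and under a regular $\nu$ it is absolutely continuous. Posteriors are therefore well defined by Bayes' formula.

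Our explicit prior $\Pi$ is as follows. The number $N$ has probabilities $2^{-N}$, the parameters $\alpha$ and $\beta$ are standard exponential, and the $\rho_k$ are standard normal. All of them are independent.

\subsection{Blocks and confidence sets}\label{sec:blocks}

Let $\Delta\ge1$, $0<\delta<1$ and $\sigma=\sqrt\delta$. A \emph{$(\Delta,\delta)$-block} is a set $I\subset\{1,\ldots,n\}$ with $|I|\ge\delta^{-2}$ and $\Delta_i\in[\Delta,\Delta+\delta]$ for $i\in I$. Let $\hat H$ be the empirical distribution function of $(Z_i)_{i\in I}$, and let $H_\nu$ be its mean under $\nu$. Put
\[
\|H\|_I=\int_0^\infty|H(x)|\,\sigma e^{-\sigma x}\dd x,\qquad\cK_I=\{\nu\in\cS:\|\hat H-H_\nu\|_I<\delta\}.
\]
Under $\nu$, the variable $\|\hat H-H_\nu\|_I$ has mean at most $\frac12|I|^{-1/2}\le\delta/2$. Changing one observation changes it by at most $1/|I|$. By the bounded differences inequality,
\begin{equation}\label{cover}
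\pp_\nu^n(\nu\notin\cK_I)\le e^{-|I|\delta^2/2}\qquad\text{for every }\nu\in\cS.
\end{equation}
We call $\nu$ and $\tilde\nu$ \emph{$I$-compatible} if $\|H_\nu-H_{\tilde\nu}\|_I\le2\delta$. Any two members of $\cK_I$ are $I$-compatible. The sets $\cK_I$ are $d$-open. So from any class we can measurably select a member of finitely many of them, by taking the first suitable element of a countable dense subset. If there is none, we select the zero measure.

Suppose that all gaps are at least one, and let $n_m$ be the number of $i\le n$ with $\Delta_i\in[m,m+1)$. If $n_m$ exceeds an absolute constant, then
\[
\delta_m:=1/\lfloor n_m^{1/4}\rfloor\le n_m^{-1/5}.
\]
By the pigeonhole principle there is then a $(\Delta,\delta_m)$-block $I_m$ with $\Delta\le2m$ and $|I_m|\ge\delta_m^{-3}$.

Finally, $F_n(s)\le\sum_mn_me^{-sm}$ and $\sum_m(2m)^Ae^{-sm/2}\le C_A(1\wedge s)^{-A-1}$. Hence for all $A\ge1$ and $s>0$ there is an $m$ with
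\begin{equation}\label{select}
n_m\ge(2m)^A\,e^{sm/2}\,\frac{(1\wedge s)^{A+1}F_n(s)}{C_A}.
\end{equation}

\section{Consistency and minimax rates}\label{sec:main}

\subsection{Main results}

\begin{thm}\label{thm:crit}
Fix any sequence of observation times. For each class below, there is a sequence of estimators that is consistent at every member of the class if and only if the stated condition holds:
\begin{itemize}
\item[(i)] for $\cE$, that $\sup_{0<s\le1}s^kF(s)=\infty$ for every $k\ge1$;
\item[(ii)] for $\cT_p$ with $0<p\le2$, that $\int_0^1\log^+F(u^p)\,\dd u=\infty$;
\item[(iii)] for $\cS$, that $F(s)=\infty$ for some $s>0$.
\end{itemize}
Suppose that the condition fails, and let $\alpha,\beta>0$ be given. Then the class contains two distinct $\theta$-subordinators with these parameters, and with $\theta=0$ on $(0,1)$, under which the laws of $(X_{t_i})_{i\ge1}$ are equivalent. In case (i), both functions $\theta$ can be taken Lipschitz with support in $[1,2]$. In case (ii) with $p=2$, both L\'evy measures can be taken to integrate $e^{x^\zeta}$ over $(1,\infty)$, for any given $\zeta\in(0,1/2)$.
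\end{thm}

Now let all gaps be at least one, so that $F_n$ decreases from $n$ to $0$. Define $U_n\ge0$ by $F_n(g(U_n))=1$, and put
\[
S_n=\int_0^{U_n}\log F_n(g(u))\,\dd u,\qquad J_n=1+U_n+\sqrt{S_n}.
\]

\begin{thm}\label{thm:rate}
Let $0<a<1$, $0<p\le2$ and $B>0$. There are $c,C>0$, depending only on $a,p,B$, such that for all $n$ and all $\Delta_1,\ldots,\Delta_n\ge1$,
\[
\frac{c}{J_n}\le\inf_{\hat\nu}\sup_{\nu\in\cC(a,p,B)}\ee_\nu\,d(\hat\nu,\nu)\le\frac{C}{J_n}.
\]
The upper bound also holds for $a=1$. The lower bound also holds over $\cC(a,p,B)\cap\cR(\eps)$, for all $\eps\le\eps_0(a,p,B)$.
\end{thm}

Roughly speaking, $U_n$ is the highest frequency that is directly visible in the data. The term $\sqrt{S_n}$ is the resolution obtained by analytic continuation, which is available because all jumps are positive.

\subsection{Proof of Theorem~\ref{thm:rate}}

We drop the index $n$ from $U,S,J$ and write $\ell(u)=\log^+F_n(g(u))$. Constants depend only on $a,p,B$.

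\emph{Upper bound.} We may assume that $J$ is large, since the zero estimator has risk at most $B$. Select $\hat\nu\in\cC(a,p,B)$ in the intersection of the sets $\cK_{I_m}$ over all $m$ with $n_m\ge mJ$. By \eqref{cover}, the true $\nu$ lies outside this intersection with probability at most
\[
\sum_{m:\,n_m\ge mJ}e^{-1/(2\delta_m)}\le C\sum_m(mJ)^{-2}\le C/J.
\]
Since the loss is at most $2B$, it is enough to prove $d(\hat\nu,\nu)\le C/J$ on the complementary event. Put
\[
L(u)=\log^+\Big(1\big/\sup_{|t|\le u}|\psi_\nu(\ii t)-\psi_{\hat\nu}(\ii t)|\Big),
\]
which is non-increasing in $u$.

Let $c_0$ be the constant of Lemma~\ref{lem:block} and let $A=5/c_0$. Choose $K\ge1$ with $g(u/K)\le c_0g(u)/20$ for all $u$. Fix $u>0$, and let $s=g(u)$ and $G=(1\wedge s)^{A+1}F_n(s)/C_A$. If $G\ge J$, the index $m$ in \eqref{select} is among those used by the estimator. Its block satisfies
\[
\Delta\le2m\le\delta_m^{-c_0},\qquad\Delta g(u/K)\le c_0sm/10\le c_0\log(1/\delta_m).
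\]
Lemma~\ref{lem:block}(ii) then gives $L(u/K)\ge(c_0/5)\log G$. Since $L\ge0$ and we may assume $J\ge C_A$, it follows that
\begin{equation}\label{Lell}
L(u/K)\ge c\,\{\ell(u)-C\log^+(1/u)-2\log J\}\qquad\text{for all }u>0.
\end{equation}

Suppose first that $U\le\sqrt S$, so that $J\le1+2\sqrt S$. Integrating \eqref{Lell} over $(0,U)$ gives $\int_0^{\sqrt S}L\ge c_1S$ for some $c_1\in(0,1]$. As $L$ is non-increasing, $V=c_1\sqrt S$ satisfies $\int_0^VL\ge V^2$.

Suppose next that $U>\sqrt S$, so that $J\le1+2U$. All gaps are at least one, so $F_n(s)\ge e^{s'-s}F_n(s')$ for $s<s'$. Hence $\ell(U/2)\ge g(U)-g(U/2)\ge cU^a$. By \eqref{Lell}, $V=U/(2K)$ satisfies $L(V)\ge6\log V$.

In both cases $V\ge cJ$, and Lemma~\ref{lem:cont} gives $d(\hat\nu,\nu)\le C/J$.

\emph{Lower bound.} Take
\[
\nu_*(\dd x)=b\,\{x^{-1-a}\one_{\{x\le1\}}+\one_{\{p<2\}}x^{-1-p}\one_{\{x>1\}}\}\,\dd x,
\]
with $b>0$ so small that $\nu_*\in\cC(a,p,B/2)$. A change of variables shows that $\Re\psi_{\nu_*}(\ii u)\ge cg(u)$ for all $u>0$. Let $M$ be the function of Lemma~\ref{lem:tv}, with $u_1=\infty$. It vanishes beyond $CJ$, and its integral is at most $(CJ)^2$. Let $h$ be the function provided by Lemma~\ref{lem:h}(ii), and put $\nu_\pm=\nu_*+\eta h_\pm$.

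Choose $\eta$ to be a small constant. Then $\nu_\pm\in\cC(a,p,B)$, because
\[
\int(1\wedge u^2x^2)|h(x)|\,\dd x\le C(1\wedge u^2)\le Cg(u).
\]
Also $\nu_\pm\in\cR(\eps)$ for small $\eps$. By Lemma~\ref{lem:tv}, $\|\pp^n_{\nu_+}-\pp^n_{\nu_-}\|_\TV\le C\eta\le1/2$, whereas $d(\nu_+,\nu_-)\ge c\eta/J$. Le Cam's two-point inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}

\emph{Sufficiency.} A sum of increments over disjoint intervals has the law of one increment over their total length. We group the gaps $\Delta_i<1$, $i\le n$, into sets of total length in $[1,2)$, and discard a remainder of length less than one. The resulting design has all gaps at least one. Its series $F_n^*$ satisfies
\[
F_n^*(s)\ge(F_n(s)-1)/(2e^2),\qquad0<s\le1.
\]
We work with this design.

(i) For every $A$ we have $\sup_{s\le1}s^{A+1}F^*_n(s)\to\infty$. By \eqref{select} there are $A_n\to\infty$ and $m=m(n)$ with $n_m\ge(2m)^{A_n}$. The blocks $I_m$ therefore satisfy $\delta_m\to0$ and $\log\Delta=o(\log(1/\delta_m))$. Select $\hat\nu_n\in\cE(B)\cap\cK_{I_m}$. By \eqref{cover} and Lemma~\ref{lem:light}, its maximal risk over $\cE(B)$ tends to zero. Now let $B=B_n\to\infty$ slowly enough.

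(ii) Take $a=1$. By monotone convergence, $S_n\to\infty$. By Theorem~\ref{thm:rate}, the maximal risk over each $\cC(1,p,B)$ tends to zero. Again let $B_n\to\infty$ slowly enough.

(iii) We may assume that $F(s)=\infty$ with $s\le1$. By \eqref{select} there are blocks $I_m$ with $\delta_m\to0$ and $\Delta\le(20/s)\log(1/\delta_m)$. Fix $\nu\in\cS$, and choose $\lambda_0\in(0,1]$ with $\psi_\nu(\lambda_0)\le s/80$. Then $e^{-\Delta\psi_\nu(\lambda)}\ge\delta_m^{1/4}$ for $0<\lambda\le\lambda_0$. By Lemma~\ref{lem:block}(i), every sequence $\tilde\nu_n$ that is $I_m$-compatible with $\nu$ satisfies $\psi_{\tilde\nu_n}\to\psi_\nu$ on $(0,\lambda_0]$. Helly's theorem and the uniqueness of Laplace transforms give $\QQ^1_{\tilde\nu_n}\to\QQ^1_\nu$ weakly. So any selection from $\cK_{I_m}$ is consistent at $\nu$.

\emph{Necessity.} Let $\gamma(\dd x)=\beta x^{-1}e^{-\alpha x}\dd x$. In each case we take $\nu_\pm=\nu_*+h_\pm$. Here $\nu_*-\gamma$ is a finite measure on $[1,\infty)$, and $h\ne0$ is an integrable function on $[1,\infty)$ with $\int h=0$. We show that
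\begin{equation}\label{summable}
\sum_i\|\QQ^{\Delta_i}_{\nu_+}-\QQ^{\Delta_i}_{\nu_-}\|_\TV<\infty.
\end{equation}
All these laws have positive densities on $(0,\infty)$, and the squared Hellinger distance is bounded by the total variation norm. Kakutani's theorem \cite{Kakutani} then shows that the two product laws are equivalent, which rules out consistency at both points.

In each case the failure of the condition implies $F(s)<\infty$ for all $s>0$. Hence $\sum_i\Delta_i^ke^{-s\Delta_i}<\infty$ for all $k\ge1$ and $s>0$. In particular, by \eqref{duhamel}, the gaps below one contribute a finite amount to \eqref{summable}.

(i) Suppose that $F(s)\le Cs^{-k}$ on $(0,1]$, with $k$ an integer. Take $\nu_*=\gamma$ and $h=\varphi^{(r)}$, where $\varphi\ne0$ is smooth with support in $[1,2]$. Let $f_t$ be the density of $\QQ^t_\gamma$. For large $t$, unimodality gives $\|f_t'\|_1=2\max f_t=O(t^{-1/2})$. As $f_\Delta$ is the $r$-fold convolution of $f_{\Delta/r}$, inequality \eqref{duhamel} yields
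\begin{equation}\label{poly}
\|\QQ^\Delta_{\nu_+}-\QQ^\Delta_{\nu_-}\|_\TV\le C_r\Delta^{1-r/2},\qquad\Delta\ge1.
\end{equation}
At most $eF(1/T)\le CT^k$ gaps lie in $[1,T]$. So $r=2k+4$ gives \eqref{summable}. The functions $\theta(x)=-\log(1+xe^{\alpha x}h_\pm(x)/\beta)$ are Lipschitz with support in $[1,2]$.

(ii) Take $a=1$ and $\nu_*=\gamma+\one_{\{p<2\}}x^{-1-p}\one_{\{x>1\}}\dd x$. Then $\nu_*\in\cT_p$ and $\Re\psi_{\nu_*}(\ii u)\ge c(1\wedge u^p)$. The function $\log^+F(g(u))$ is integrable near zero by assumption. It vanishes for large $u$, because $F(s)\to0$ as $s\to\infty$. Hence the function $M$ of Lemma~\ref{lem:tv}, with $u_1=1$, is integrable. Take $h$ from Lemma~\ref{lem:h}(i). Then $\nu_\pm$ have the required tails, and Lemma~\ref{lem:tv} gives \eqref{summable}.

(iii) Take any $h$ as above with support in $[1,2]$. Let $\pi_j$ be the uniform density on $[1,1+R_j]$, and put $\nu_*=\gamma+\sum_{j\ge1}2^{-j}\pi_j$. Condition on the largest $j$ for which the component $2^{-j}\pi_j$ jumps during $[0,\Delta]$. The probability that no component beyond the $j$-th jumps is $e^{-2^{-j}\Delta}$. Therefore
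\[
\|h*\QQ^\Delta_{\nu_*}\|_1\le\|h\|_1e^{-\Delta}+\sum_{j\ge1}\|h*\pi_j\|_1e^{-2^{-j}\Delta}.
\]
Since $\int h=0$, we have $\|h*\pi_j\|_1=O(1/R_j)$. Choose $R_j\ge2^j\sum_i\Delta_ie^{-2^{-j}\Delta_i}$. Then \eqref{duhamel} gives \eqref{summable}. \qed

\section{Posterior consistency and contraction}\label{sec:bayes}

A posterior is \emph{consistent at $\nu$} if the mass that it gives to each $d$-neighbourhood of $\nu$ tends to one in $\pp^n_\nu$-probability. We first allow the prior to depend on the design and on the class.

\begin{thm}\label{thm:bayes}
(i) Suppose that the condition of Theorem~\ref{thm:crit} holds for $\cE$ or for $\cT_p$. Then there are priors $\Pi_n$, each carried by finitely many step densities, whose posteriors are consistent at every regular member of that class.

(ii) In the setting of Theorem~\ref{thm:rate}, for every $\eps\in(0,1)$ there is such a prior with
\[
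\sup_{\nu\in\cC(a,p,B)\cap\cR(\eps)}\ee_\nu\int d(v,\nu)\,\Pi_n(\dd v\mid\cZ_n)\le\frac{C(a,p,B)}{J_n}.
\]
\end{thm}

\begin{proof}
Let $\cG(B)$ stand for $\cE(B)$ or $\cC(a,p,B)$, with $a\le1$, and fix $n$. Let $T$ be an estimator with values in $\cG(B+1)$ whose risk on that class is at most $R>0$. We construct a prior whose expected posterior loss is at most $5R$ on $\cG(B)\cap\cR(\eps)$. With the estimators of Section~\ref{sec:main} this proves (ii). It also proves (i), on letting $\eps\to0$ and letting $B\to\infty$ slowly.

Fix $\eta>0$. We claim that there are step densities $v_1,\ldots,v_k\in\cG(B+1)$ such that each $\nu\in\cG(B)\cap\cR(\eps)$ satisfies $\|\pp^n_\nu-\pp^n_{v_j}\|_\TV\le\eta$ for some $j$. First delete the jumps above a large level $x_1$. This changes $\pp^n_\nu$ by at most $2t_n\nu(x_1,\infty)$, which is uniformly small. Apply Lemma~\ref{lem:kl} to the truncated measure, with $N$ large, $\beta=\eps$, $\alpha=\eps^{-1}\log N$, and weights in $e^{-N}\mathbb Z$. Only finitely many measures $\nu^\circ$ arise, and Pinsker's inequality gives the bound $\eta$. For non-decreasing $\chi\ge0$,
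\[
\int\chi\,\dd\nu^\circ\le\int\chi\,\dd\nu+\int_\eps^\infty\chi\,\dd\gamma+N^2e^{-N}\chi(N+1).
\]
Apply this to $xe^{\sqrt x/B}$, to $1\wedge x$, and to $1\wedge u^2x^2\le g(u)(1+x^2)$. It follows that $\nu^\circ\in\cG(B+1)$ for large $N$, which proves the claim.

For a probability vector $\pi$ on $\{v_1,\ldots,v_k\}$, put
\[
r_j(\pi)=\ee_{v_j}\int d(v,v_j)\,\pi(\dd v\mid\cZ_n).
\]
This is continuous in $\pi$, since all likelihoods are positive. In the Bayesian model, the data paired with a posterior draw have the same law as the data paired with the parameter. The triangle inequality through $T$ thus gives $\sum_j\pi_jr_j(\pi)\le2R$ for every $\pi$.

We now use the map from Nash's existence proof \cite{Nash}. With $e_j=(r_j(\pi)-2R)^+$, it sends $\pi_j$ to $(\pi_j+e_j)/(1+\sum_le_l)$. By Brouwer's theorem it has a fixed point, at which $e_j=\pi_j\sum_le_l$. If $\sum_le_l>0$, then $r_j(\pi)>2R$ on the support of $\pi$, a contradiction. So $r_j(\pi)\le2R$ for all $j$.

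Let $v_j$ approximate $\nu$. All losses are at most $C=2B+2$. Hence
\[
d(\nu,v_j)\le\ee_\nu d(T,\nu)+\ee_\nu d(T,v_j)\le2R+C\eta.
\]
The expected posterior loss at $\nu$ is then at most $4R+2C\eta$, and we take $\eta=R/(2C)$.
\end{proof}

We turn to the fixed prior $\Pi$ of Subsection~\ref{sec:prior}. Here the gaps may depend on $n$. Given $\bar\Delta_n\ge1$, let $\bar U_n$ and $\bar J_n$ be the values of $U_n$ and $J_n$ for $n$ gaps equal to $\bar\Delta_n$. For that design $\log F_n(g(u))=\log n-\bar\Delta_ng(u)$, and so
\begin{equation}\label{equal}
g(\bar U_n)=\frac{\log n}{\bar\Delta_n},\qquad\bar J_n\asymp1+\bar U_n+\sqrt{\bar U_n\log n}.
\end{equation}
In particular, $\bar J_n\to\infty$ if and only if $\bar\Delta_n=o((\log n)^{1+p})$.

\begin{thm}\label{thm:explicit}
Suppose that $\Delta_1,\ldots,\Delta_n\in[1,\bar\Delta_n]$.

(i) If $\log\bar\Delta_n=o(\log n)$, the posterior of $\Pi$ is consistent at every regular $\nu\in\cE$.

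(ii) Let $0<a<1<p\le2$, $B>0$ and $0<\eps<1$. If $\bar\Delta_n=o((\log n)^{1+p})$, there is a constant $C$ such that
\[
\sup_{\nu\in\cC(a,p,B)\cap\cR(\eps)}\ee_\nu\,\Pi\big(v:d(v,\nu)>C/\bar J_n\mid\cZ_n\big)\to0.
\]
\end{thm}

For equal gaps both parts are sharp. The rate in (ii) is minimax for small $\eps$, by Theorem~\ref{thm:rate}. If the growth condition in (i) fails, then \eqref{poly} with large $r$ gives two fixed regular members of $\cE$ whose sample laws merge along a subsequence.

\begin{proof}
In both cases $\nu$ satisfies the assumptions of Lemma~\ref{lem:kl}. Take $N=\lceil n^{1/6}\rceil$, and let $\mathcal A$ be the set of all measures $\nu^\circ$ described there. They are step densities with $e^{-\rho_k}=1+w_k/\gamma(E_k)$. We have
\[
e^{-CN\log N}\le\gamma(E_k)\le1,\qquad\mu(E_{k+1})\le N/\eps.
\]
So, given admissible $\alpha$ and $\beta$, each $\rho_k$ ranges over an interval of length at least $e^{-2N}$ inside $[-CN\log N,0]$. There are $N^2$ coefficients, and hence $\Pi(\mathcal A)\ge e^{-CN^5}$.

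Let $\mathbb M=\int\pp^n_v\,\Pi(\dd v)$. Restrict this mixture to $\mathcal A$, and use convexity of the Kullback--Leibler divergence together with Lemma~\ref{lem:kl}. For some $\tau>0$ and all large $n$, this gives
\[
\KL(\pp^n_\nu,\mathbb M)\le CN^5+Cn\bar\Delta_nN^{-c}\le n^{1-5\tau}.
\]

Let $\delta=n^{-\tau}$. By the pigeonhole principle there is a $(\Delta,\delta)$-block $I$ with $\Delta\le\bar\Delta_n$ and $|I|\ge n\delta/\bar\Delta_n$. For large $n$ we have $|I|\delta^2/2\ge\lambda:=n^{1-4\tau}$. Put $\xi=\Pi(\cK_I^c\mid\cZ_n)$. Since \eqref{cover} holds for every L\'evy measure,
\[
\ee_{\mathbb M}\,\xi=\int\pp^n_v(v\notin\cK_I)\,\Pi(\dd v)\le e^{-\lambda}.
\]
The Donsker--Varadhan inequality and the bound $e^{\lambda\xi}\le1+e^\lambda\xi$ now give
\[
\lambda\,\ee_\nu\xi\le\KL(\pp^n_\nu,\mathbb M)+\log\ee_{\mathbb M}e^{\lambda\xi}\le n^{1-5\tau}+\log2.
\]
Thus $\ee_\nu\xi\to0$. By \eqref{cover} again, the posterior concentrates on measures that are $I$-compatible with $\nu$. Part (i) follows from Lemma~\ref{lem:light}.

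For (ii), let $v$ be $I$-compatible with $\nu$, and define $L$ as in Lemma~\ref{lem:cont}. Lemma~\ref{lem:block}(ii) gives $L\ge c_1\log n$ on $(0,c_1\bar U_n]$, for some $c_1>0$. If $\bar U_n\le\log n$, then $V=c_1(\bar U_n\log n)^{1/2}$ satisfies $\int_0^VL\ge V^2$. Otherwise $V=c_1\bar U_n$ satisfies $L(V)\ge6\log V$, because $\bar U_n\le(\log n)^{1/a}$. In both cases $V\ge c\bar J_n\to\infty$, and Lemma~\ref{lem:cont} applies. All bounds are uniform over the class.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Slowly growing gaps]
Let $\Delta_i=(\log i)^{1+p}(\log\log i)^\kappa$ for large $i$. Grouping the terms of $F$ by the integer part of $\log i$ gives
\[
\log F(u^p)\asymp u^{-1}(\log(1/u))^{-\kappa/p},\qquad u\to0.
\]
So consistent estimation on $\cT_p$ is possible if and only if $\kappa\le p$. For finite variance, the gaps $(\log i)^3(\log\log i)^2$ suffice, and no larger power of $\log\log i$ does.
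\end{example}

\begin{example}[Aggregated data]
For $n$ equal gaps $\Delta$ and $p=2$, Theorem~\ref{thm:rate} and \eqref{equal} show that the minimax risk is of order
\[
\begin{cases}
(\Delta/\log n)^{1/a},&1\le\Delta\le(\log n)^{1-a},\\
(\Delta/(\log n)^{1+a})^{1/(2a)},&(\log n)^{1-a}\le\Delta\le\log n,\\
(\Delta/(\log n)^3)^{1/4},&\log n\le\Delta\le(\log n)^3,
\end{cases}
\]
and of order one for longer gaps. Aggregating compound Poisson losses until none of $n$ increments vanishes requires gaps of order $\log n$. There the rate is $(\log n)^{-1/2}$.

The third rate cannot be improved by restricting to $\theta$-subordinators with known $\alpha$ and $\beta$, provided that $B$ is large enough. To see this, take $\nu_*=\gamma$ in the proof of the lower bound, and choose $u_1$ in Lemma~\ref{lem:tv} so that $q\omega\ge2$. The additional term in that lemma is then at most $n\Delta^2e^{-2\Delta}\le1$.
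\end{example}

\begin{example}[Unknown stability index]
Let $\nu$ be the L\'evy measure of an $(a,b,\theta)$-subordinator with $b>0$ and finite variance, observed at unit gaps. By Theorem~\ref{thm:explicit}(ii), applied with any activity index in $(a,1)$, the posterior concentrates on $d(v,\nu)\le1/\log n$. For integers $j\ge1$, the test function $1+y+\cdots+y^{j-1}$ gives $|\psi_v(j)-\psi_\nu(j)|\le j^2d(v,\nu)$. Also, $\psi_\nu$ is unbounded and regularly varying at infinity with index $a$. So, with $j_n=\lceil\sqrt{\log n}\,\rceil$, the posterior law of $\log_2\{\psi_v(2j_n)/\psi_v(j_n)\}$ concentrates at $a$, although the prior charges only Gamma-type processes.
\end{example}

\begin{example}[Jumps of both signs]
Suppose that $F(s)<\infty$ for one value of $s$, as happens for $\Delta_i=\log(i+2)$. Let $\pi$ be a Schwartz probability density on $\mathbb R$ with Fourier transform supported in $[-1,1]$, and let $h(x)=\pi(x)\cos3x$. Then $\int h=0$ and $h*\pi=0$. Inequality \eqref{duhamel} also holds on the line. For the L\'evy densities $2s\pi+h_\pm$, it bounds the distance between the increment laws by $\Delta_ie^{-2s\Delta_i}$, which is summable. These two compound Poisson processes have all moments, and their sequences of observations have equivalent laws.
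\end{example}

\section{Outlook}\label{sec:out}

Theorem~\ref{thm:crit} covers every sequence of times, while our rates need gaps bounded below and concern a weak metric. Rates for smooth L\'evy densities in stronger norms, uniformly in the design, are not treated here.

The priors of Theorem~\ref{thm:bayes} are not explicit. We do not know whether one fixed prior can be consistent for every design that satisfies the integral test. Near the boundary, the information that separates two L\'evy measures may sit in a very small fraction of the sample, and the mixture bound used for Theorem~\ref{thm:explicit} is then too crude.

\appendix

\section{Technical results for the upper bounds}\label{app:upper}

In this appendix $\psi=\psi_\nu$, $\tilde\psi=\psi_{\tilde\nu}$ and $D=\psi-\tilde\psi$. No tail or activity condition is placed on $\tilde\nu\in\cS$, so the lemmas apply to posterior draws.

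\begin{lemma}\label{lem:block}
Let $\nu$ and $\tilde\nu$ be $I$-compatible for a $(\Delta,\delta)$-block $I$, and let $\sigma=\sqrt\delta$.

(i) For $\sigma\le\lambda\le1$ we have $|e^{-\Delta\psi(\lambda)}-e^{-\Delta\tilde\psi(\lambda)}|\le4\sigma$.

(ii) Let $\nu\in\cC(a,p,B)$, with $a\le1$. There are $c_0,\delta_0\in(0,1)$, depending only on $a,p,B$, with the following property. If $\delta\le\delta_0$, $\Delta\le\delta^{-c_0}$ and $\Delta g(u)\le c_0\log(1/\delta)$, then $|D(\ii t)|\le\delta^{c_0}$ for $|t|\le u$.
\end{lemma}

\begin{proof}
For $\Re z\ge\sigma$, integration by parts gives
\begin{equation}\label{parts}
\Big|\frac1{|I|}\sum_{i\in I}\big(e^{-\Delta_i\psi(z)}-e^{-\Delta_i\tilde\psi(z)}\big)\Big|
=\Big|z\int_0^\infty e^{-zx}(H_\nu-H_{\tilde\nu})(x)\,\dd x\Big|\le2\sigma|z|.
\end{equation}
For real $z$, replacing $\Delta_i$ by $\Delta$ changes each exponential by at most $\delta\sup_{y\ge0}ye^{-y}\le\delta$. This proves (i).

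For (ii), take $c_0=\min\{q/4,1/(32B)\}$ and $\delta$ small. By \eqref{basic2}, $\Delta\psi(\sigma)\le1$. Part (i) then gives $|D(\sigma)|\le C\sigma$. So $\psi(\sigma)$ and $\tilde\psi(\sigma)$ are both at most $C\sigma^q\le1$.

Let $z=\sigma+\ii t$ with $|t|\le u$, and note that $u\le(\log(1/\delta))^{1/a}$. Since
\[
|1-e^{-zx}|\le\frac{4|z|}{\sigma}(1-e^{-\sigma x}),
\]
both $|\psi(z)|$ and $|\tilde\psi(z)|$ are at most $4|z|/\sigma$. Replacing $\Delta_i$ by $\Delta$ in \eqref{parts} therefore gives
\[
|e^{-\Delta\psi(z)}-e^{-\Delta\tilde\psi(z)}|\le10\sigma|z|\le\delta^{3/8}.
\]
Next, $|\psi(z)-\psi(\ii t)|\le\psi(\sigma)$, and likewise for $\tilde\psi$. By \eqref{basic2},
\[
\Delta\Re\psi(z)\le1+2Bc_0\log(1/\delta)\le\tfrac18\log(1/\delta).
\]
Hence $|e^{\Delta D(z)}-1|\le\delta^{1/4}$ on the whole segment $|t|\le u$. The function $D$ is continuous there and is real at $t=0$. So $\Delta D(z)$ is the principal logarithm of $e^{\Delta D(z)}$, and $|D(z)|\le2\delta^{1/4}$. Finally,
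\[
|D(\ii t)|\le2\delta^{1/4}+\psi(\sigma)+\tilde\psi(\sigma)\le\delta^{c_0}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cont}
For all $\nu,\tilde\nu\in\cS$ and integers $k\ge1$, with an absolute constant $C$,
\begin{equation}\label{jackson}
d(\nu,\tilde\nu)\le\frac{C(\|\nu\|+\|\tilde\nu\|)}{k}+C6^k\max_{1\le j\le k+1}|D(j)|.
\end{equation}
Moreover, let $\|\nu\|\le B$ and $L(u)=\log^+(1/\sup_{|t|\le u}|D(\ii t)|)$. Suppose that $V$ exceeds an absolute constant, and that either $\int_0^VL(u)\,\dd u\ge V^2$ or $L(V)\ge6\log V$. Then $d(\nu,\tilde\nu)\le C(B)/V$.
\end{lemma}

\begin{proof}
The signed measure $\mu=(1-e^{-x})(\nu-\tilde\nu)$ has Laplace transform $D(z+1)-D(z)$ and total variation at most $\|\nu\|+\|\tilde\nu\|$. By Jackson's theorem, each test function $f$ is within $C/k$ of a polynomial of degree $k$ on $[0,1]$. By V.~Markov's inequality, a polynomial of degree $k$ bounded by one on $[0,1]$ has coefficients whose absolute values sum to at most $T_k(3)\le6^k$, where $T_k$ is the Chebyshev polynomial; see \cite{Rivlin}. This proves \eqref{jackson}.

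Put $B'=1+\|\nu\|+\|\tilde\nu\|$ and $\phi(z)=D(z)/\{2B'(1+z)\}$. This function is analytic in the right half-plane and continuous on its closure. By \eqref{basic1}, $|\phi|\le1$ and $|\phi(\ii t)|\le e^{-L(|t|)}$. The Poisson--Jensen inequality gives
\begin{equation}\label{pj}
\log|\phi(x+\ii y)|\le-\frac1\pi\int_{-V}^V\frac{x\,L(|t|)}{x^2+(y-t)^2}\,\dd t,\qquad x>0.
\end{equation}
Under the first hypothesis, apply Chebyshev's integral inequality to the non-increasing functions $L(t)$ and $x/(x^2+t^2)$. It yields
\[
\log|\phi(x)|\le-\tfrac2\pi V\arctan(V/x)\le-V/2,\qquad1\le x\le V.
\]
Under the second hypothesis, note that the kernel in \eqref{pj} has mass at least $1/2$ on $[-V,V]$ when $x=1$ and $|y|\le V-1$. So $|\phi(1+\ii y)|\le V^{-3}$ for these $y$.

In both cases $|D(1)|\le B'/4$ for large $V$. By \eqref{basic1}, $\|\tilde\nu\|/2\le B+B'/4$, and hence $B'\le C(B)$. In the first case the claim now follows from \eqref{jackson} with $k=\lfloor V/8\rfloor$.

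In the second case, the Fourier transform of $\mu$ is at most $CV^{-2}$ on $[-V/2,V/2]$. For a test function $f$, the function $f_1(x)=f(e^{-|x|})-f(0)$ is $1$-Lipschitz, with $\|f_1\|_1\le2$. Let $\kappa$ be a probability density with a finite first moment and with Fourier transform supported in $[-1/2,1/2]$. Convolution with $V\kappa(V\cdot)$ changes $f_1$ by at most $C/V$. By Fourier inversion, the convolution has $\mu$-integral at most $CV\cdot V^{-2}$ in absolute value. The constant $f(0)$ contributes at most $|D(1)|\le CV^{-3}$.
\end{proof}

\begin{lemma}\label{lem:light}
Consider a sequence of $(\Delta,\delta)$-blocks with $\delta\to0$ and $\log\Delta=o(\log(1/\delta))$. Let $\nu_n\in\cE(B)$ and $\tilde\nu_n\in\cS$ be compatible for the $n$-th block. Then $d(\nu_n,\tilde\nu_n)\to0$.
\end{lemma}

\begin{proof}
Put $\eta=1/(\Delta\log(1/\delta))$. Then $\eta\to0$, and $\sigma\eta^{-l}\to0$ for every $l$. For fixed $j$ we have $\Delta\psi_{\nu_n}(j\eta)\le Bj\Delta\eta\to0$. So Lemma~\ref{lem:block}(i) gives $D(j\eta)=O(\sigma)$. With $T(x)=(1-e^{-\eta x})/\eta$, it follows that
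\begin{equation}\label{mom}
\int T^l\,\dd(\nu_n-\tilde\nu_n)=\eta^{-l}\sum_{j=1}^l(-1)^{j-1}\binom ljD(j\eta)\to0,\qquad l\ge1.
\end{equation}

Let $\mu_n$ and $\tilde\mu_n$ be the images under $T$ of $T(x)\nu_n(\dd x)$ and $T(x)\tilde\nu_n(\dd x)$. As $T(x)\le x$, we have $\int e^{\sqrt t/B}\mu_n(\dd t)\le B$. So every subsequence has a further subsequence along which $\mu_n$ converges on $[0,\infty)$, weakly and with all moments, to a measure $\mu$ that obeys the same bound. By Hardy's criterion \cite{SL}, a finite measure on $[0,\infty)$ that integrates $e^{c\sqrt t}$ for some $c>0$ is determined by its moments among measures on $[0,\infty)$. By \eqref{mom} and the method of moments, $\tilde\mu_n\to\mu$ weakly as well.

For an integer $j\ge1$,
\[
\psi_{\nu_n}(j)=\int k_\eta\,\dd\mu_n,\qquad k_\eta(t)=j\int_0^1(1-\eta tr)_+^{j/\eta-1}\,\dd r,
\]
and the same formula links $\tilde\nu_n$ and $\tilde\mu_n$. The functions $k_\eta$ are bounded by $j$ and converge locally uniformly. Hence $D(j)\to0$. In particular $\|\tilde\nu_n\|$ is bounded, and \eqref{jackson} gives the result.
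\end{proof}

\section{Technical results for the lower bounds}\label{app:lower}

For a real integrable function $h$ on $(0,\infty)$, we write $h_\pm$ for its positive and negative parts and $\hat h$ for its Laplace transform. Suppose that $\int h=0$, and let $\nu_\pm=\nu_*+h_\pm$. Along the path $\nu_r=\nu_*+rh_++(1-r)h_-$, the compound Poisson series gives $\partial_r\QQ^\Delta_{\nu_r}=\Delta\,h*\QQ^\Delta_{\nu_r}$. Since $\QQ^\Delta_{\nu_*}$ is a convolution factor of $\QQ^\Delta_{\nu_r}$, we obtain
\begin{equation}\label{duhamel}
\|\QQ^\Delta_{\nu_+}-\QQ^\Delta_{\nu_-}\|_\TV\le\Delta\,\|h*\QQ^\Delta_{\nu_*}\|_1.
\end{equation}

In the next lemma the design may be finite or infinite. Its series is denoted by $F$ and is assumed finite on $(0,\infty)$.

\begin{lemma}\label{lem:tv}
Let $\nu_*\in\cC(a,p,B)$, with $a\le1$. Suppose that $\Re\psi_{\nu_*}(\ii u)\ge c_1g(u)$ for $0<u<u_1$, where $u_1\le\infty$. Put $\omega=\inf_{u\ge u_1}\Re\psi_{\nu_*}(\ii u)$, with $\omega=\infty$ if $u_1=\infty$. There are $K\ge1$ and $C$, depending only on $a,p,B,c_1$, with the following property. Define
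\[
M(u)=q^{-1}\{\log^+F(g(u/K))+5\log^+(1/u)\}.
\]
If $\int h=0$, $\int(1+x)|h(x)|\,\dd x\le\eta$ and $\int_{\mathbb R}e^{2M(|u|)}|\hat h(\ii u)|^2\,\dd u\le\eta^2$, then
\[
\sum_{i:\,\Delta_i\ge1}\|\QQ^{\Delta_i}_{\nu_+}-\QQ^{\Delta_i}_{\nu_-}\|_\TV\le C\eta\Big(1+\sum_i\Delta_i^2e^{-q\omega\Delta_i}\Big).
\]
\end{lemma}

\begin{proof}
For $\Delta\ge1$, let
\[
A=A(\Delta)=\sup_{u>0}\exp\{-M(u)-\Delta\Re\psi_{\nu_*}(\ii u)\}\le1.
\]
By Plancherel's theorem, $\|h*\QQ^\Delta_{\nu_*}\|_2\le\eta A$. So the integral of $|h*\QQ^\Delta_{\nu_*}|$ over $[0,2/A]$ is at most $\eta\sqrt{2A}$. The remaining integral is at most
\[
\int_{1/A}^\infty|h|+\eta\,\QQ^\Delta_{\nu_*}(1/A,\infty)\le\eta A+2\eta\Delta\psi_{\nu_*}(A).
\]
By \eqref{basic2} and \eqref{duhamel}, the $i$-th term of the sum is therefore at most $C\eta\Delta_i^2A(\Delta_i)^q$.

The range $u\ge u_1$ contributes at most $e^{-q\omega\Delta_i}$ to $A(\Delta_i)^q$. We bound the supremum over $u<u_1$ by the sum of the suprema over the intervals $[2^k,2^{k+1}]$, $k\in\mathbb Z$. Put $s_k=qc_1g(2^k)/2$, and choose $K$ such that $g(2^{k+1}/K)\le s_k$ for all $k$. Since $x^2e^{-x}\le1$, the $k$-th interval contributes at most
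\[
e^{-qM(2^{k+1})}\sum_{i:\,\Delta_i\ge1}\Delta_i^2e^{-2s_k\Delta_i}\le e^{-qM(2^{k+1})}\frac{F(s_k)}{s_k^2}\le C\,\frac{1\wedge2^{5k}}{g(2^k)^2}.
\]
This is summable over $k\in\mathbb Z$, because $p\le2$ and $a>0$.
\end{proof}

\begin{lemma}\label{lem:h}
Let $M\ge0$ be non-increasing and integrable on $(0,\infty)$, and write
\[
\|h\|_M^2=\int_{\mathbb R}e^{2M(|u|)}|\hat h(\ii u)|^2\,\dd u.
\]

(i) For every $\zeta\in(0,1/2)$ there is a real $h\ne0$, supported in $[1,\infty)$, with $\int h=0$, $\int e^{x^\zeta}|h(x)|\,\dd x<\infty$ and $\|h\|_M<\infty$.

(ii) Suppose that $J\ge1$, that $M=0$ on $(J,\infty)$, and that $\int M\le J^2$. Then there is a real $h$, supported in $[1,\infty)$, with $\int h=0$ and
\[
\int(1+x^2)|h(x)|\,\dd x\le C,\qquad\|h\|_M\le C,\qquad d(h_+,h_-)\ge c/J,
\]
where $c,C>0$ are absolute constants.
\end{lemma}

\begin{proof}
For $j\ge1$, let $\lambda_j$ be the length of the interval $\{M\ge j\}$, omitting any zero terms. Then
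\begin{equation}\label{lambda}
\Lambda:=\sum_j\lambda_j\le\int M,\qquad\#\{j:\lambda_j\ge u\}\ge M(u)-1.
\end{equation}

(i) Choose $\varrho\in(1,1/(2\zeta))$ and a probability density $\varphi_0$ of Gevrey order $\varrho$ with support in $[1,2]$. Let $\varphi$ be the convolution of $\varphi_0$ with all the uniform laws on $[0,2e\lambda_j]$. It is again of Gevrey order $\varrho$, and it has compact support in $[1,\infty)$. At the point $1/u$, the characteristic function of the $j$-th uniform law has modulus at most $|u|/(e\lambda_j)$. By \eqref{lambda} and the smoothness of $\varphi_0$,
\[
|\hat\varphi(1/(\ii u))|\le C(1\wedge u^2)e^{-M(|u|)}.
\]
For $x\ge0$, define
\[
h_0(x)=\int\frac{\sin(2\sqrt{yx})}{\sqrt{\pi y}}\,\varphi(y)\,\dd y=\frac2{\sqrt\pi}\int_0^\infty\sin(2r\sqrt x)\,\varphi(r^2)\,\dd r.
\]
Gevrey classes are preserved by analytic changes of variable, and a compactly supported function of order $\varrho$ has Fourier transform $O(\exp(-c|w|^{1/\varrho}))$; see \cite{Rodino}. Therefore $|h_0(x)|\le C\exp(-cx^{1/(2\varrho)})$.

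The Laplace transform of $x\mapsto\sin(2\sqrt{yx})/\sqrt{\pi y}$ is $z^{-3/2}e^{-y/z}$. Hence $\hat h_0(z)=z^{-3/2}\hat\varphi(1/z)$, and
\[
e^{M(|u|)}|\hat h_0(\ii u)|\le C(|u|^{1/2}\wedge|u|^{-3/2}).
\]
The right-hand side is square integrable and vanishes at zero. So $h(x)=h_0(x-1)\one_{\{x\ge1\}}$ has all the required properties.

(ii) Let $\chi$ be smooth and even, with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$, and put
\[
\Phi(z)=\frac1\pi\int\frac{\chi(t)}{z-\ii t}\,\dd t,\qquad\Re z>0.
\]
The real part of $\Phi$ is the Poisson integral of $\chi$. Also, $\Phi$ is the Laplace transform of the restriction of a real Schwartz function to $[0,\infty)$. So it extends smoothly to $\Re z\ge0$, and integration by parts gives $|\Phi^{(l)}(z)|\le C_l|z|^{-1-l}$. Consequently $W(z)=\sum_j\Phi(z/\lambda_j)$ satisfies
\[
\Re W\ge0,\qquad\Re W(\ii u)\ge M(|u|)-1,\qquad|W^{(l)}(z)|\le C_l\Lambda|z|^{-1-l}.
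\]
Moreover, $\Re W(\ii u)=0$ for $|u|\ge2J$.

Let $Y=K_1J$, where $K_1\ge2$ is an absolute constant chosen below. Define $h$ by $\hat h=PG$, where
\[
P(z)=e^{-W(z)}\Big(\frac z{z+Y}\Big)^6,\qquad G(z)=\frac{Ye^{-z}}{(z+1)^2+Y^2}.
\]
Here $|P|\le1$, and $G$ is the transform of $e^{-x}\sin Yx$ shifted by one. By the Paley--Wiener theorem, $h$ is square integrable and supported in $[1,\infty)$. It is real, and $\|h\|_M\le C$.

Put $y=1+Y^2/u^2$. On the imaginary axis we have $|P|\le y^{-3}$. Since $\Lambda\le Y^2$ and $1/|u|\le y$, the $l$-th derivative of $\log P$ is at most $Cy^l$ there, for $l=1,2,3$. Hence $|P^{(l)}(\ii u)|\le Cy^{l-3}$ for $l\le3$. So $u\mapsto P(\ii u)$ vanishes at zero and has bounded weak derivatives up to order three. The derivatives of $u\mapsto G(\ii u)$ are bounded in $L^2$, uniformly in $Y$. By Plancherel's theorem, $\|(1+x)^3h\|_2\le C$. This gives $\int(1+x^2)|h|\le C$, and $\int h=\hat h(0)=0$.

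Finally, $|e^{-W(\ii Y)}|=1$, and $|W(j+\ii Y)-W(\ii Y)|\le C/K_1^2$ for $j=1,2$. So, as $K_1\to\infty$, uniformly in $M$ and $J$,
\[
|\hat h(1+\ii Y)-\hat h(2+\ii Y)|\to\frac18\Big(\frac{e^{-1}}4-\frac{e^{-2}}6\Big)>0.
\]
Fix $K_1$ large. The real and imaginary parts of $t\mapsto t^{1+\ii Y}/(1+Y)$ are admissible test functions for $d$. Therefore
\[
d(h_+,h_-)\ge\frac{|\hat h(1+\ii Y)-\hat h(2+\ii Y)|}{2(1+Y)}\ge\frac cJ.\qedhere
\]
\end{proof}

\section{Technical lemma for Section~\ref{sec:bayes}}\label{app:kl}

The next lemma bounds the divergence between increments of processes whose path laws may be singular. The idea is to round jumps downwards and let a Gamma component absorb the rounding error.

\begin{lemma}\label{lem:kl}
Let $\nu\in\cR(\eps)$ satisfy $\nu(x,\infty)\le Bx^{-p}$ for $x\ge1$, where $p>1$. Let $N\ge3$, $\eps/2\le\beta\le\eps$ and $0\le\alpha-\eps^{-1}\log N\le1$. Put $\gamma(\dd x)=\beta x^{-1}e^{-\alpha x}\dd x$ and $\mu=\nu-\gamma|_{(0,\eps)}\ge0$. Let $\gamma_k$ be the normalised restriction of $\gamma$ to $E_k$, and let
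\[
\nu^\circ=\gamma+\sum_{k=1}^{N^2}w_k\gamma_k,\qquad0\le w_k-\mu(E_{k+1})\le e^{-N}.
\]
Then, for $0<\Delta_0\le1$ and $\Delta_0\le\Delta\le N$,
\[
\KL(\QQ^\Delta_\nu,\QQ^\Delta_{\nu^\circ})\le C\Delta N^{-c},
\]
where $c,C>0$ depend only on $\eps,B,p,\Delta_0$.
\end{lemma}

\begin{proof}
Let $G$ and $G_0$ be increments of length $\Delta$ for the L\'evy measures $\gamma$ and $\gamma|_{(0,\eps)}$, with densities $f$ and $f_0$. Since $\gamma[\eps,\infty)\le1/N$, we have $f_0\le e^{\Delta/N}f$.

Consider the jumps generated by $\mu$ during $[0,\Delta]$. For $1\le k\le N^2$, replace each jump in $E_{k+1}$ by an independent draw from $\gamma_k$. Delete all other jumps. Let $Y$ be the sum of the new jumps, and let $R\ge0$ be the total amount lost. Then $G_0+Y+R$ has law $\QQ^\Delta_\nu$, with $G_0$ independent of $(Y,R)$. Moreover,
\[
\ee R\le\Delta\int\Big(x\wedge\frac2N\Big)\,\nu(\dd x)+\Delta\int_{[N,\infty)}x\,\nu(\dd x)\le C\Delta(N^{-\eps}+N^{1-p}).
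\]
On the other hand, $\QQ^\Delta_{\nu^\circ}$ dominates $\exp(-\Delta N^2e^{-N})$ times the law of the independent sum $G+Y$. Condition on $(Y,R)$ and use joint convexity of the divergence. With the explicit form of the Gamma density, this gives
\begin{align*}
\KL(\QQ^\Delta_\nu,\QQ^\Delta_{\nu^\circ})&\le\Delta N^2e^{-N}+\ee\log\frac{f_0(G_0)}{f(G_0+R)}\\
&\le\Delta N^2e^{-N}+\frac\Delta N+\alpha\,\ee R+\ee\log\Big(1+\frac R{G_0}\Big).
\end{align*}

Put $\tau=\eps\Delta_0/4$, so that $\beta\Delta\ge2\tau$. Then
\[
\ee G_0^{-\tau}\le e\,\ee G^{-\tau}=e\,\alpha^\tau\frac{\Gamma(\beta\Delta-\tau)}{\Gamma(\beta\Delta)}\le C\alpha^\tau.
\]
Since $\log(1+y)\le y^\tau/\tau$, independence and Jensen's inequality give
\[
\ee\log(1+R/G_0)\le C(\alpha\,\ee R)^\tau.
\]
As $\alpha\le C\log N$, the lemma follows.
\end{proof}

\end{document}
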